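\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{Sharp Last-Iterate Rates for\\ Constrained Functional Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional gradient samplers move particles along a learned approximation of the Wasserstein gradient of the KL divergence. For the constrained version, Zhang, Yu, Cheng and Zhang (2024) showed that a Poincar\'e inequality with constant $\kappa$ and a mean squared velocity error $\epsilon$ give total variation (TV) error $\mathcal O(T^{-1/2}+\epsilon^{1/2})$ at some unspecified time before $T$. In this paper, we determine the worst case under these hypotheses, including its leading constants. The error at the best time is of order $\kappa K/T+\sqrt{\kappa\epsilon}$, where $K$ is the initial KL divergence. The error at the final time is of order $\kappa K/T+\sqrt{\kappa\epsilon}+\kappa\epsilon\log(T/\kappa)$, and the logarithm cannot be removed. The bounds are dimension free, need no convexity, and extend to $K=\infty$. For time-varying errors we prove $\limsup_t \TV\le\frac{\kappa}{8}\limsup_t\epsilon_t\log t$, with the best possible constant. Thus $\epsilon_t=o(1/\log t)$ guarantees convergence, whereas a flow with $\epsilon_t=\mathcal O(1/\log t)$ can start at a log-concave target and reach TV distance arbitrarily close to one infinitely often.
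\end{abstract}

\section{Introduction}

Particle-based variational inference approximates a target $p^*$ by transporting particles so that their law $p_t$ descends the Kullback--Leibler (KL) divergence. The direction of steepest descent, $\nabla\log(p^*/p_t)$, involves the unknown particle density and has to be estimated. Stein variational gradient descent uses a kernel for this purpose \citep{liu16}, and functional gradient methods use a neural network \citep{dil21,dong23,cheng23}.

\citet{cfg} brought the second approach to domains defined by an inequality. Their constrained functional gradient flow (CFG) first drives the particles into the domain and then follows the learned field. Their main result, Theorem 5.6, assumes a Poincar\'e inequality with constant $\kappa$, a smooth particle density, a squared $L^2(p_t)$ velocity error of at most $\epsilon$, and a finite KL divergence $K$ once the particles have entered. It states that
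\begin{equation}\label{eq:old}
\min_{t\le T}\TV(p_t,p^*)=\mathcal O(T^{-1/2}+\epsilon^{1/2}).
\end{equation}
This leaves open whether the rate is optimal. It also gives no information on $p_T$, which is the law that the sampler returns. The difficulty is that a Poincar\'e inequality does not make the KL divergence contract, so velocity errors can accumulate.

In this paper, we settle both questions. For fixed $\kappa$ and $K$ we improve \eqref{eq:old} to
\[
\min_{t\le T}\TV(p_t,p^*)=\mathcal O(T^{-1}+\epsilon^{1/2}),\qquad
\TV(p_T,p^*)=\mathcal O(T^{-1}+\epsilon^{1/2}+\epsilon\log T).
\]
The second bound has explicit constants. Its initialization term vanishes for every initial density, and does so exponentially fast when the $\chi^2$ divergence is finite (Theorem~\ref{thm:main}). We then compute both worst cases up to a factor $1+o(1)$ (Theorem~\ref{thm:exact}). As $T/\kappa\to\infty$ and $\kappa\epsilon\to0$, at any relative speed, the worst final error is asymptotic to
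\[
\min\Big\{1,\ \frac{m+\sqrt{m^2+\kappa\epsilon}}{2}\Big\},\qquad
m=\frac{\kappa K}{4T}+\frac{\kappa\epsilon}{8}\log\frac T\kappa .
\]
Finally, we show that $1/\log t$ is the critical decay rate of the training error (Theorem~\ref{thm:threshold}). Like \eqref{eq:old}, all results concern the particle law in continuous time.

\section{Related Work}

The proof of \eqref{eq:old} bounds the time average of the relative Fisher information and converts it to TV. The conversion is a transport--information inequality of \citet{glwy}. The same route was taken by \citet{osvgd} for equality constraints and by \citet{bala22} for averaged Langevin Monte Carlo, and \citet{cheng23} bound averaged Fisher-type quantities for learned fields. Under a log-Sobolev inequality, entropy dissipation controls the last iterate directly; see \citet{dong23}, \citet{ilin25}, and the stability theory of \citet{pascual26} for gradient-dominated functionals. Theorem~\ref{thm:threshold} shows that stability uniformly in time fails if only a Poincar\'e inequality is assumed.

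For the exact flow ($\epsilon=0$), the order $\kappa K/T$ is known. \citet[Section 2.1]{cg09} obtain it, along with rates for other initial laws, by the truncation argument of \citet{cgg07}. That argument splits the initial density and uses the contraction properties of the unperturbed semigroup. Combining it with Girsanov's theorem costs an additional $\sqrt{\epsilon T}$. We also truncate, but at levels that move with time. Two recent papers treat other error models. \citet{cao26} show that Langevin dynamics is not robust to errors measured under the target. \citet{gia26} study reverse diffusions for Poincar\'e targets, with errors measured under the ideal marginals, and obtain a term of order $\sqrt\epsilon$ plus a term $\epsilon T$.

Several of our tools have precedents. Following the mass above each density level is dual to the method of \citet{ls93}. Applying the Poincar\'e inequality to functions of these levels is standard in capacity arguments \citep{cg09}. Discarding a fixed amount of mass before measuring a divergence is the idea behind smooth R\'enyi entropies \citep{rw04}, and our conversion from variance to TV is the inequality of \citet{scarf}. A logarithmic gap between the best and last iterates is familiar from subgradient methods \citep{sz13,harvey19,zg23}. To our knowledge, it has not been shown before for the flows considered here.

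\section{Background}

\paragraph{Notations}
The target $p^*$ is a positive probability density on the closed set $\Omega=\{g\le0\}\subset\R^d$. The case $\Omega=\R^d$ is allowed. We write $\E_*$ and $\var_*$ for mean and variance under $p^*$, and $f_t=p_t/p^*$. Thus $\TV(p_t,p^*)=\E_*(1-f_t)_+\in[0,1]$. The relative Fisher information is $F_t=\E_{p_t}\|\nabla\log f_t\|^2$. The letter $C$ denotes universal constants, and $C_\eta$ denotes constants depending only on $\eta$. For $a,b\ge0$ put
\[
\Gamma(a,b)=\frac a2+\sqrt{\frac{a^2}{4}+b}.
\]
This function increases in each argument, and for $c,a',b'\ge0$,
\begin{equation}\label{eq:Gamma}
\Gamma(a,b)\ge a\vee\sqrt b,\qquad \Gamma(ca,c^2b)=c\,\Gamma(a,b),\qquad
\Gamma(a+a',b+b')\le\Gamma(a,b)+a'+\sqrt{b'}.
\end{equation}

\subsection{Constrained Functional Gradient Flow}

In CFG a particle solves $\dot x_t=v_t(x_t)$ with
\[
v_t=h_{net}(t)\,\one_{\{g<0\}}-\lambda\frac{\nabla g}{\|\nabla g\|}\,\one_{\{g\ge0\}},
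\]
where $h_{net}(t)$ is trained to match $\nabla\log(p^*/p_t)$. If $\|\nabla g\|$ is bounded away from zero outside $\Omega$ and $g$ is bounded above on the initial support, all particles remain in $\Omega$ after a finite time $t_0$ \citep[Theorem 5.2]{cfg}. We restart the clock there, so our $p_0$ is their $p_{t_0}$ and our $T$ is their $T-t_0$. The velocity error and its mean square are
\[
\xi_t=v_t+\nabla\log f_t,\qquad \epsilon_t=\E_{p_t}\|\xi_t\|^2 .
\]

\subsection{Normalized Units}\label{sec:units}

Multiply space by $2/\sqrt\kappa$ and time by $4/\kappa$. This preserves TV and KL, and changes the Poincar\'e constant from $\kappa$ to $4$. The horizon $T$, the errors $\epsilon_t$ and their bound $\epsilon$ become
\[
\tau=4T/\kappa,\qquad \delta_t=\tfrac{\kappa}{4}\,\epsilon_{\kappa t/4},\qquad \delta=\kappa\epsilon/4 .
\]
The assumptions and the three theorems are stated in the original units. All propositions, lemmas and proofs use the normalized units.

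\section{Main Method}

We treat separately the mass at large density ratio and the remaining bulk. Section~\ref{sec:why} explains why, and Sections~\ref{sec:profile} and~\ref{sec:trim} introduce a functional for each part.

\subsection{Why Errors Accumulate}\label{sec:why}

The following heuristic is made rigorous in Section~\ref{sec:examples}. In an exponential tail of the target, the exact flow returns mass at unit speed. Carrying mass $a$ out to distance $R$ takes a time-integrated squared error of order $aR$, and that mass then stays away for a time of order $R$. The error available between times $\tau-2R$ and $\tau-R$ is $\delta R$. It can therefore displace mass of order $\delta$ at time $\tau$, whatever $R$ is. There are about $\log\tau$ dyadic values of $R$, and their contributions add.

\subsection{Moving Profiles for the Tail}\label{sec:profile}

The mass above level $B$ is
\[
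N_t(B)=\E_*(f_t-B)_+ .
\]
Fix a base level $A>1$ and define a measure on $(0,\infty)$ by
\[
\nu_t(\dif\ell)=Ae^{\ell}\,p^*(f_t>Ae^\ell)\,\dif\ell,\qquad\text{so that}\qquad \nu_t((\ell,\infty))=N_t(Ae^\ell).
\]
Our Lyapunov functionals have the form
\begin{equation}\label{eq:J}
\int U_t\,\dif\nu_t=\E_*\int_A^{f_t\vee A}U_t\big(\log(y/A)\big)\,\dif y ,
\end{equation}
where the profile $U_t$ rises from $0$ to $1$. The rise is spread over a width comparable to the remaining time $\tau-t$. The Poincar\'e inequality provides enough dissipation to shrink this width at a constant speed. An error at time $t$ then has weight of order $1/(1+\tau-t)$, and these weights integrate to $\log\tau$.

\subsection{Trimmed Variance for the Bulk}\label{sec:trim}

Suppose $N_t(B)\le\mu$ throughout a time interval. We cut $f_t$ at a level $b_t\le B$ that removes exactly mass $\mu$, and follow $\var_*(f_t\wedge b_t)$. Although $b_t$ moves, this variance relaxes exponentially to $\mathcal O(B\delta)$, with no contribution from $\mu$. The tail therefore enters the TV bound as $\mu$ and not as $\sqrt\mu$. This is the source of the improvement from $T^{-1/2}$ to $T^{-1}$.

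\section{Theoretical Analysis}

We use the hypotheses behind \eqref{eq:old}, with the smoothness requirement spelled out.

\begin{assumption}[Regularity]\label{as:reg}
$p_t$ is the law at time $t$ of absolutely continuous solutions of $\dot x_t=v_t(x_t)$ that stay in $\Omega$. Each $p_t$ has a density, $f$ is locally Lipschitz on $(0,\infty)\times\Omega$, and $p_t\to p_0$ in $L^1$ as $t\downarrow0$.
\end{assumption}

The conditions on $f$ and $p_t$ hold when $p_t(x)$ and $p^*(x)$ are continuously differentiable. No regularity of $\partial\Omega$ and no decay at infinity is required.

\begin{assumption}[Poincar\'e inequality]\label{as:pi}
$\var_*\zeta\le\kappa\,\E_*\|\nabla\zeta\|^2$ for all bounded smooth $\zeta$.
\end{assumption}

\begin{assumption}[Approximation error]\label{as:err}
$\epsilon_t\le\epsilon<\infty$ for all $t>0$.
\end{assumption}

These assumptions are in force from now on, and $K\in[0,\infty]$ is an upper bound on $\KL(p_0\|p^*)$. The first proposition bounds the tail. Part (a) has simple constants, and part (b) has the optimal leading ones.

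\begin{proposition}\label{prop:tail}
Let $t>0$.

\noindent(a) For every $A\ge2$,
\[
N_t(eA)\le\min\Big\{N_0(A),\ \frac{24K}{t},\ \E_{p_0}\big[1\wedge e^{-t/24}f_0\big]\Big\}+12\,\delta\log\Big(1+\frac t{24}\Big).
\]
(b) Let $0<\eta\le\frac18$, $B_\eta=\eta^{-1}e^{4/\eta}$ and $k(t)=\min\{K/t,\ \E_{p_0}[1\wedge t^{-1}\log_+f_0]\}$. Then
\[
N_t(B_\eta)\le\frac1{1-4\eta}\Big(k(t)+\frac{\log(1+t)}2\sup_{t/2\le s\le t}\delta_s\Big)+\frac1{\eta^2t}\int_0^t\delta_s\,\dif s .
\]
\end{proposition}

The second proposition converts a tail bound into a TV bound.

\begin{proposition}\label{prop:bulk}
Suppose $N_s(B)\le\mu$ and $\delta_s\le\bar\delta$ for all $s\in[t-S,t]\subset(0,\infty)$. Let $\eta>0$ and $\delta'=\bar\delta+e^{-S/8}$. Then
\begin{align}
\TV(p_t,p^*)&\le\Gamma\big(\mu,\ B(\bar\delta+\tfrac14e^{-S/4})\big),\label{eq:bulk1}\\
\TV(p_t,p^*)&\le\Gamma\big(\mu+B\delta'/\eta,\ (1+\eta)\delta'\big).\label{eq:bulk2}
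\end{align}
\end{proposition}

Together they give the main result.

\begin{theorem}\label{thm:main}
For every $T>0$,
\begin{equation}\label{eq:last}
\TV(p_T,p^*)\le\Delta_T+\frac65\Big(\sqrt{\kappa\epsilon}+e^{-T/(4\kappa)}\Big)+3\kappa\epsilon\log\Big(1+\frac{T}{6\kappa}\Big),
\end{equation}
where $\Delta_T=\min\{12\kappa K/T,\ \E_{p_0}[1\wedge e^{-T/(12\kappa)}f_0]\}$. Moreover,
\begin{equation}\label{eq:best}
\min_{t\le T}\TV(p_t,p^*)\le C\Big(\frac{\kappa K}{T}+\sqrt{\kappa\epsilon}+e^{-T/(8\kappa)}\Big).
\end{equation}
\end{theorem}

By dominated convergence $\Delta_T\to0$ even if $K=\infty$. Also $\Delta_T\le(1+\chi^2(p_0\|p^*))e^{-T/(12\kappa)}$. The logarithmic term stays below the order $\sqrt{\kappa\epsilon}$ until $T/\kappa$ is exponentially large in $(\kappa\epsilon)^{-1/2}$.

To state optimality, fix $(T,\kappa,\epsilon,K)$ with $K<\infty$. Let $W_{\rm last}$ and $W_{\rm best}$ be the suprema of $\TV(p_T,p^*)$ and of $\min_{t\le T}\TV(p_t,p^*)$ over all dimensions, domains, targets and flows satisfying our assumptions with these parameters.

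\begin{theorem}\label{thm:exact}
Along every parameter sequence with $T/\kappa\to\infty$, $\kappa\epsilon\to0$ and $\inf K>0$,
\begin{align*}
W_{\rm best}&=(1+o(1))\,\min\Big\{1,\ \Gamma\Big(\frac{\kappa K}{4T},\ \frac{\kappa\epsilon}4\Big)\Big\},\\
W_{\rm last}&=(1+o(1))\,\min\Big\{1,\ \Gamma\Big(\frac{\kappa K}{4T}+\frac{\kappa\epsilon}8\log\frac T\kappa,\ \frac{\kappa\epsilon}4\Big)\Big\}.
\end{align*}
The lower bounds are realized on strips $\{x_1^2\le c^2\}\subset\R^2$ by smooth positive densities and smooth velocity fields.
\end{theorem}

The last theorem gives the accuracy that training must reach to guarantee convergence.

\begin{theorem}\label{thm:threshold}
For every initial density,
\begin{equation}\label{eq:threshold}
\limsup_{t\to\infty}\TV(p_t,p^*)\le\frac\kappa8\,\limsup_{t\to\infty}\,\epsilon_t\log t .
\end{equation}
For each $\kappa>0$ there is a log-concave target on a strip such that, for every $\Theta\in[0,1]$, both sides equal $\Theta$ for some smooth flow with $p_0=p^*$.
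\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\section{Worst-Case Examples}\label{sec:examples}

The extremal flows are assembled from three one-dimensional pieces, one for each term of the rate. The first two use the logistic target $\varrho(x)=1/(4\cosh^2(x/2))$, which satisfies Assumption~\ref{as:pi} with constant $4$. Let $H_\tau=(-\infty,\frac12\sqrt{\log\tau}\,]$, so that $\varrho(H_\tau)\to1$ as $\tau\to\infty$.

\subsection{A Distant Start}

Mass that starts far enough out has not returned by time $\tau$.

\begin{lemma}\label{lem:far}
For large $\tau$ there is a smooth positive flow $\Lambda^\tau_t$ with zero error relative to $\varrho$ such that $\KL(\Lambda^\tau_0\|\varrho)\le(1+o(1))\tau$ and $\sup_{t\le\tau}\Lambda^\tau_t(H_\tau)=o(1)$.
\end{lemma}

\subsection{Excursions on Many Time Scales}

A squared error of about $2/\log\tau$ suffices to displace almost all the mass at time $\tau$.

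\begin{lemma}\label{lem:exc}
For large $\tau$ there is a smooth positive flow $P^\tau_t$ with the following properties.
\begin{enumerate}
\item[(i)] It rests at $\varrho$, with zero velocity, for $t$ near $0$ and for $t\ge\tau+\sqrt\tau$.
\item[(ii)] $P^\tau_\tau(H_\tau)=o(1)$.
\item[(iii)] Its mean squared error is at most $(2+o(1))/\log\tau$ uniformly in $t$, and is $o(1/\log\tau)$ uniformly in $t\ge\tau-\sqrt{\log\tau}$.
\end{enumerate}
\end{lemma}

\subsection{A Double Well}

By (iii), the excursions need almost no error just before time $\tau$. We use that interval to shift mass between two wells in the constrained coordinate.

\begin{lemma}\label{lem:well}
Let $a\in(0,1)$ and $\eta>0$. There are a smooth positive density $\pi$ on a compact interval with Poincar\'e constant $4$, a subinterval $I$, and a smooth function $\psi$ with $\psi'=0$ at the endpoints, such that $(\pi\psi')'=-\pi\psi/4$, $\E_\pi\psi=0$, $\E_\pi\psi^2=1$, and
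\[
\pi(I)\ge a-\eta,\qquad -\E_\pi[\psi\one_I]\ge\sqrt{a(1-a)}-\eta .
\]
\end{lemma}

\section{Conclusion}

We determined the worst-case TV error of constrained functional gradient flows under a Poincar\'e inequality and an $L^2$ bound on the velocity error. The initialization is forgotten at rate $1/T$. The last iterate is as accurate as the best one up to a term $\kappa\epsilon\log(T/\kappa)$. This term is unavoidable, and it makes $1/\log t$ the critical training accuracy for convergence.

\begin{thebibliography}{99}\small
\bibitem[Ambrosio et~al.(2008)]{ags} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
\bibitem[Balasubramanian et~al.(2022)]{bala22} K.~Balasubramanian, S.~Chewi, M.~A. Erdogdu, A.~Salim and M.~S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. \emph{COLT}, 2022.
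\bibitem[Cao et~al.(2026)]{cao26} D.~Y. Cao, A.~Y. Chen, K.~Sridharan and Y.~Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319, 2026.
\bibitem[Cattiaux et~al.(2007)]{cgg07} P.~Cattiaux, I.~Gentil and A.~Guillin. Weak logarithmic Sobolev inequalities and entropic convergence. \emph{Probab. Theory Related Fields}, 139, 2007.
\bibitem[Cattiaux and Guillin(2009)]{cg09} P.~Cattiaux and A.~Guillin. Trends to equilibrium in total variation distance. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 45, 2009. arXiv:math/0703451.
\bibitem[Cheng et~al.(2023)]{cheng23} Z.~Cheng, S.~Zhang, L.~Yu and C.~Zhang. Particle-based variational inference with generalized Wasserstein gradient flow. \emph{NeurIPS}, 2023.
\bibitem[di~Langosco et~al.(2021)]{dil21} L.~L. di~Langosco, V.~Fortuin and H.~Strathmann. Neural variational gradient descent. Preprint, 2021.
\bibitem[Dong et~al.(2023)]{dong23} H.~Dong, X.~Wang, Y.~Lin and T.~Zhang. Particle-based variational inference with preconditioned functional gradient flow. \emph{ICLR}, 2023.
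\bibitem[Giapitzakis et~al.(2026)]{gia26} G.~Giapitzakis, A.~Moitra, A.~Risteski and D.~Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.
\bibitem[Guillin et~al.(2009)]{glwy} A.~Guillin, C.~L\'eonard, L.~Wu and N.~Yao. Transportation-information inequalities for Markov processes. \emph{Probab. Theory Related Fields}, 144, 2009.
\bibitem[Harvey et~al.(2019)]{harvey19} N.~Harvey, C.~Liaw, Y.~Plan and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. \emph{COLT}, 2019.
\bibitem[Ilin et~al.(2025)]{ilin25} V.~Ilin, P.~Sushko and J.~Hu. Score-based deterministic density sampling. arXiv:2504.18130, 2025.
\bibitem[Liu and Wang(2016)]{liu16} Q.~Liu and D.~Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. \emph{NeurIPS}, 2016.
\bibitem[Lov\'asz and Simonovits(1993)]{ls93} L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 4, 1993.
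\bibitem[Pascual and Mart\'inez(2026)]{pascual26} G.~Pascual and S.~Mart\'inez. Input-to-state stability of gradient flows in distributional space. arXiv:2603.28910, 2026.
\bibitem[Renner and Wolf(2004)]{rw04} R.~Renner and S.~Wolf. Smooth R\'enyi entropy and applications. \emph{ISIT}, 2004.
\bibitem[Scarf(1958)]{scarf} H.~Scarf. A min-max solution of an inventory problem. In \emph{Studies in the Mathematical Theory of Inventory and Production}. Stanford University Press, 1958.
\bibitem[Shamir and Zhang(2013)]{sz13} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem[Zamani and Glineur(2023)]{zg23} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
\bibitem[Zhang et~al.(2022)]{osvgd} R.~Zhang, Q.~Liu and X.~T. Tong. Sampling in constrained domains with orthogonal-space variational gradient descent. \emph{NeurIPS}, 2022.
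\bibitem[Zhang et~al.(2024)]{cfg} S.~Zhang, L.~Yu, Z.~Cheng and C.~Zhang. Functional gradient flows for constrained sampling. \emph{NeurIPS}, 2024. arXiv:2410.23170.
\end{thebibliography}

\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Dissipation Lemmas}

We use three standard facts. First, by extension, cutoff and mollification, the Poincar\'e inequality holds for bounded locally Lipschitz functions on $\Omega$. Second, $\nabla f_t=0$ almost everywhere on the preimage under $f_t$ of a null set, so the chain rule holds for Lipschitz functions of $f_t$. Third, $t\mapsto f_t$ is continuous in $L^1(p^*)$, by Scheff\'e's lemma and Assumption~\ref{as:reg}.

\begin{lemma}\label{lem:chain}
Let $0\le s<t$ and $\Phi=\Phi(r,u)\in C^1([s,t]\times[0,\infty))$. Suppose $\Phi'=\partial_u\Phi$ is Lipschitz and equals one fixed constant for $u\ge M$. Then
\[
\E_*\Phi(t,f_t)-\E_*\Phi(s,f_s)=\int_s^t\E_*\Big[\partial_r\Phi(r,f_r)+\Phi''(r,f_r)\,\nabla f_r\cdot(f_r\xi_r-\nabla f_r)\Big]\dif r .
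\]
\end{lemma}

\begin{proof}
Since $\E_*f_r=1$, we may subtract a linear function and assume $\Phi'=0$ for $u\ge M$. Then $\Phi$, $\partial_r\Phi$, $\Phi'$ and $\Phi''$ are bounded.

The flux $fv=f\xi-\nabla f$ is locally integrable, since $\E_*[f\|\xi\|]\le\sqrt\delta$. Differentiating $\E\zeta(x_r)$ for $\zeta$ in a countable dense subset of $C_c^1(\R^d)$ gives, for almost every $r$,
\[
\E_*[\zeta\,\partial_rf_r]=\E_*[\nabla\zeta\cdot(f_r\xi_r-\nabla f_r)].
\]
By approximation this holds for all Lipschitz $\zeta$ with bounded support. These test functions need not vanish on $\partial\Omega$.

Let $\chi(x)=1\wedge(2-\|x\|/R)_+$ with $R\ge1$, and take $\zeta=\chi^2\Phi'(r,f_r)$. Then
\begin{equation}\label{eq:cut}
\frac{\dif}{\dif r}\E_*[\chi^2\Phi]=\E_*\big[\chi^2\partial_r\Phi+\chi^2\Phi''\nabla f\cdot(f\xi-\nabla f)+2\chi\Phi'\nabla\chi\cdot(f\xi-\nabla f)\big].
\end{equation}
Apply this first to $\frac12(M-u)_+^2$ in place of $\Phi$. With $I_R=\E_*[\chi^2\one_{\{f<M\}}\|\nabla f\|^2]$, the right side is at most
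\[
-I_R+\sqrt{M\delta I_R}+2M\big(\sqrt\delta+\sqrt{I_R}\big)\le-\tfrac12I_R+c(M,\delta).
\]
Integrating and letting $R\to\infty$ shows $\int_0^t\E_*[\one_{\{f<M\}}\|\nabla f\|^2]\dif r<\infty$. For the given $\Phi$, we can now integrate \eqref{eq:cut} and let $R\to\infty$ by dominated convergence. The last term vanishes because $\|\nabla\chi\|\le1/R$. The case $s=0$ follows by $L^1$ continuity.
\end{proof}

For a function $q\ge0$ on $(0,\infty)$ define
\[
\tilde q(\ell)=\frac12\int_0^\ell e^{-(\ell-z)/2}\sqrt{q(\ell)q(z)}\,\dif z .
\]

\begin{lemma}\label{lem:level}
Let $A>1$ and $t>0$, and let $q\ge0$ be a bounded Borel function with bounded support. Then
\[
\E_{p_t}\big[\one_{\{f_t>A\}}\,q(\log(f_t/A))\,\|\nabla\log f_t\|^2\big]\ge(1-A^{-1})\int\tilde q\,\dif\nu_t .
\]
\end{lemma}

\begin{proof}
Let $G(\ell)=\frac{\sqrt A}2\int_0^\ell e^{z/2}\sqrt{q(z)}\,\dif z$ and $\zeta=G(\log_+(f_t/A))$. The left side equals $4\E_*\|\nabla\zeta\|^2$, which is at least $\var_*\zeta$. Since $p^*(\zeta\ne0)\le p^*(f_t>A)\le1/A$, Cauchy--Schwarz gives $\var_*\zeta\ge(1-A^{-1})\E_*\zeta^2$. Finally $(G^2)'=Ae^\ell\tilde q$ almost everywhere, so $\E_*\zeta^2=\int\tilde q\,\dif\nu_t$.
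\end{proof}

Call $U_r(\ell)$ a \emph{profile} on $[s,t]$ if it is jointly Lipschitz, nondecreasing in $\ell$, zero at $\ell=0$, equal to one above a continuous curve $\ell=\bar\ell(r)$, and $C^1$ below that curve.

\begin{lemma}\label{lem:profile}
Let $U$ be a profile and $w_r=\partial_\ell U_r$. Suppose that Borel functions $0\le q_r\le w_r$ and a continuous function $\alpha_r>0$ satisfy, for $\ell\neq\bar\ell(r)$,
\begin{equation}\label{eq:cond}
w_r^2\le4\alpha_r(w_r-q_r),\qquad \partial_rU_r\le(1-A^{-1})\,\tilde q_r .
\end{equation}
Then $\int U_t\,\dif\nu_t\le\int U_s\,\dif\nu_s+\int_s^t\alpha_r\delta_r\,\dif r$.
\end{lemma}

\begin{proof}
The function $\Phi(r,u)=\int_A^{u\vee A}U_r(\log(y/A))\,\dif y$ satisfies the hypotheses of Lemma~\ref{lem:chain}, and $\E_*\partial_r\Phi=\int\partial_rU_r\,\dif\nu_r$. On $\{f>A\}$, evaluate $w$ and $q$ at $\log(f/A)$ and put $Z=\nabla\log f$. Young's inequality gives
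\[
\Phi''\nabla f\cdot(f\xi-\nabla f)=fw\,(Z\cdot\xi-\|Z\|^2)
\le f\Big(\alpha\|\xi\|^2-\Big(w-\frac{w^2}{4\alpha}\Big)\|Z\|^2\Big)\le f\big(\alpha\|\xi\|^2-q\|Z\|^2\big).
\]
By Lemma~\ref{lem:level} and \eqref{eq:cond}, the expectation of the negative term absorbs $\E_*\partial_r\Phi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tail}}

Formula \eqref{eq:J} and the inequality $\int_A^{u\vee A}\log(y/A)\,\dif y\le u\log u-u+1$ give, for nondecreasing $U\ge0$,
\begin{equation}\label{eq:init}
\int\dif\nu_0=N_0(A),\qquad \int\ell\,\dif\nu_0\le K,\qquad \int U\,\dif\nu_0\le\E_{p_0}U(\log_+(f_0/A)).
\end{equation}

\paragraph{Part (a).}
Let $c=1/24$. For $0\le r\le t$ set
\[
L_r=1+c(t-r),\quad \theta_r=e^{-c(t-r)},\quad X_r(\ell)=\log\big(1+\theta_r(e^\ell-1)\big),\quad U_r=1\wedge\frac{X_r}{L_r}.
\]
Take $q=w/2$ and $\alpha=1/(2L)$. Where $X>L$, condition \eqref{eq:cond} is trivial. Where $X<L$,
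\[
w=\frac1L\,\frac{\theta e^\ell}{1-\theta+\theta e^\ell}\le\frac1L ,
\]
which gives the first inequality in \eqref{eq:cond}. The function $e^{-\ell}w(\ell)$ is nonincreasing, so $q(z)\ge e^{z-\ell}q(\ell)$ for $z\le\ell$. Hence
\[
\tilde q(\ell)\ge\frac{w(\ell)}4(1-e^{-\ell})=\frac{1-e^{-X}}{4L}.
\]
By concavity and $L\ge1$, we have $X/L\le(1-e^{-X})/(1-e^{-L})\le2(1-e^{-X})$. Therefore
\[
\partial_rU=\frac cL\Big(\frac XL+1-e^{-X}\Big)\le\frac{1-e^{-X}}{8L}\le(1-A^{-1})\,\tilde q ,
\]
and Lemma~\ref{lem:profile} applies.

At the final time $U_t(\ell)=1\wedge\ell$, so $\int U_t\,\dif\nu_t\ge N_t(eA)$. At the initial time $U_0(\ell)\le\min\{1,\,24\ell/t,\,e^{\ell-t/24}\}$, and \eqref{eq:init} gives the three bounds in the minimum. Finally, $\int_0^t\alpha_r\,\dif r=12\log(1+t/24)$.

\paragraph{Part (b).}
Let $A=1/\eta$ and $c=1-3\eta$. Consider a profile $U_r(\ell)=\phi(\ell/L_r)$, where $\phi$ is concave and equals $1$ on $[1,\infty)$, $\dot L_r=-c$, and $L_r\ge2/\eta$. For $\beta\in[1-\eta,1]$ put
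\[
q(\ell)=\beta\,\frac{\ell+2}{L+2}\,w(\ell)\le w(\ell).
\]
Since $w$ is nonincreasing and $\frac12\int_0^\ell e^{-(\ell-z)/2}(z+2)\,\dif z=\ell$, we get $\tilde q\ge\beta\ell w/(L+2)$. As $L/(L+2)\ge1-\eta$,
\[
(1-A^{-1})\,\tilde q\ge(1-\eta)^3\,\frac{\ell w}L\ge c\,\frac{\ell w}{L}=\partial_rU .
\]
So the second inequality in \eqref{eq:cond} holds for every such profile. We use two of them and switch at $t_1=(1-\eta)t$.

On $[0,t_1]$ take
\[
\phi_1(y)=1\wedge y,\qquad \beta=1-\eta,\qquad L_r=2/\eta+c\eta t/2+c(t_1-r).
\]
Here $w\le1/L$ and $w-q\ge\eta w$. So $\alpha_r=1/(4\eta L_r)$ is admissible, and $\alpha_r\le1/(\eta^2t)$ because $c\ge1/2$. Since $L_0\ge(1-4\eta)t$, \eqref{eq:init} gives $\int U_0\,\dif\nu_0\le k(t)/(1-4\eta)$.

On $[t_1,t]$ take
\[
\phi_2(y)=1-(1-y)_+^2,\qquad \beta=1,\qquad L_r=4/\eta+c(t-r).
\]
For $\ell<L$ we have $w=2(L-\ell)/L^2$ and $w-q=w(L-\ell)/(L+2)$. So $\alpha_r=(L_r+2)/(2L_r^2)$ is admissible, and
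\[
\int_{t_1}^t\alpha_r\,\dif r\le\frac{1+\eta}{2c}\log\Big(1+\frac{c\eta^2t}4\Big)\le\frac{\log(1+t)}{2(1-4\eta)} .
\]

At $t_1$ the width $L$ doubles. Since $\phi_2(y)\le\phi_1(2y)$, the switch does not increase the functional. At time $t$ the functional is at least $\nu_t((4/\eta,\infty))=N_t(B_\eta)$. Applying Lemma~\ref{lem:profile} on the two intervals proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:bulk}}

If $\mu\ge1$ both bounds are trivial, so let $\mu<1$. For $0\le b\le B$ define
\[
\Phi_b(u)=u^2-(u-b)_+^2=(u\wedge b)^2+2b(u-b)_+,\qquad
\Psi(s,b)=\E_*\Phi_b(f_s)-2b\mu-(1-\mu)^2 .
\]
Since $N_s(0)=1$ and $N_s(B)\le\mu$, there is $b_s\in(0,B]$ with $N_s(b_s)=\mu$. Then $\E_*(f_s\wedge b_s)=1-\mu$. The derivative $\partial_b\Psi=2(N_s(b)-\mu)$ is nonincreasing in $b$ and vanishes at $b_s$. Hence
\[
V_s:=\var_*(f_s\wedge b_s)=\Psi(s,b_s)=\max_{0\le b\le B}\Psi(s,b).
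\]
Each $\Phi_b$ is $2B$-Lipschitz, so $V$ is continuous. Also $V_s\le B$.

For fixed $b$ we have $\Phi_b''=2\cdot\one_{\{u<b\}}$. Lemma~\ref{lem:chain}, Young's inequality and the Poincar\'e inequality give, for almost every $r$,
\[
\partial_r\Psi(r,b)\le\E_*\big[\one_{\{f_r<b\}}(f_r^2\|\xi_r\|^2-\|\nabla f_r\|^2)\big]\le B\bar\delta-\tfrac14\var_*(f_r\wedge b).
\]
The right side is continuous in $r$. Since $V_s-V_{s-h}\le\Psi(s,b_s)-\Psi(s-h,b_s)$, it follows that at every $s\in(t-S,t]$,
\[
\limsup_{h\downarrow0}\frac{V_s-V_{s-h}}h\le B\bar\delta-\frac{V_s}4 .
\]
A continuous function with nonpositive upper left Dini derivative is nonincreasing. Applying this to $e^{s/4}(V_s-4B\bar\delta)$ yields
\begin{equation}\label{eq:V}
V_s\le B\big(4\bar\delta+e^{-(s-t+S)/4}\big).
\end{equation}
The variable $Y=1-f_t\wedge b_t$ has mean $\mu$ and variance $V_t$. Thus
\[
\TV(p_t,p^*)\le\E_*Y_+=\tfrac12(\mu+\E_*|Y|)\le\tfrac12\big(\mu+\sqrt{\mu^2+V_t}\big)=\Gamma(\mu,V_t/4),
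\]
which proves \eqref{eq:bulk1}.

For $s\in[t-S/2,t]$, \eqref{eq:V} gives $V_s\le4B\delta'$. Use $(y-\eta)_+\le y^2/(4\eta)$ with $y=f_s\wedge b_s-(1-\mu)$ to obtain
\[
N_s(1+\eta)\le\mu+\E_*(f_s\wedge b_s-1-\eta)_+\le\mu+B\delta'/\eta .
\]
Now \eqref{eq:bulk1}, applied on $[t-S/2,t]$ with level $1+\eta$, gives \eqref{eq:bulk2}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Last iterate.}
By Proposition~\ref{prop:tail}(a) with $A=2$, for all $s\in[\tau/2,\tau]$,
\[
N_s(2e)\le\mu:=\Delta_T+12\delta\log(1+\tau/24).
\]
By \eqref{eq:bulk1} and \eqref{eq:Gamma}, $\TV(p_\tau,p^*)\le\mu+\sqrt{e/2}\,(2\sqrt\delta+e^{-\tau/16})$. Since $\sqrt{e/2}<6/5$, this gives \eqref{eq:last}.

\paragraph{Best iterate.}
We may assume $K<\infty$ and $\delta\le1$. Fix $0<\eta\le1/2$. Apply Lemma~\ref{lem:chain} with $\Phi''(u)=u^{-1}\one_{[1/n,n]}(u)$ and $\Phi(1)=\Phi'(1)=0$, so that $0\le\Phi(u)\le u\log u-u+1$. Young's inequality and monotone convergence in $n$ give
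\[
(1-\eta)\int_0^tF_r\,\dif r\le K+\frac{\delta t}{4\eta}.
\]
So some $s\in(0,(1-\eta)\tau]$ satisfies $F_s\le K/((1-\eta)^2\tau)+C_\eta\delta$.

Apply Lemma~\ref{lem:level} with $A=\eta^{-2}$ and $q=\one_{(0,n)}$, and let $n\to\infty$. This gives
\[
F_s\ge(1-\eta^2)\int(1-e^{-\ell/2})\,\dif\nu_s\ge(1-\eta)^2N_s(\eta^{-4}).
\]
Let $S=\min\{\eta\tau,1/\delta\}$. Proposition~\ref{prop:tail}(a), for the flow restarted at $s$ and with $A=\eta^{-4}$, shows that for $r\in[s,s+S]$,
\[
N_r(e\eta^{-4})\le\frac K{(1-\eta)^4\tau}+C_\eta\,\delta\log(2+1/\delta).
\]
The last term is read as zero if $\delta=0$. We have $e^{-S/8}\le C\delta^2+e^{-\eta\tau/8}$. Hence \eqref{eq:bulk2} at time $s+S\le\tau$, together with \eqref{eq:Gamma}, gives
\begin{equation}\label{eq:bestsharp}
\min_{t\le\tau}\TV(p_t,p^*)\le\frac{\Gamma(K/\tau,\delta)}{(1-\eta)^4}+C_\eta\Big(\delta\log(2+1/\delta)+e^{-\eta\tau/16}\Big).
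\end{equation}
Taking $\eta=1/2$ proves \eqref{eq:best}. \qed

\subsection{Upper Bounds in Theorems~\ref{thm:exact} and~\ref{thm:threshold}}

Fix $0<\eta\le1/8$ and put $m=K/\tau+\frac\delta2\log\tau$. For $\tau\ge1$, Proposition~\ref{prop:tail}(b) gives $N_s(B_\eta)\le m/(1-5\eta)+C_\eta\delta$ on $[(1-\eta)\tau,\tau]$. By \eqref{eq:bulk2} and \eqref{eq:Gamma},
\begin{equation}\label{eq:lastsharp}
\TV(p_\tau,p^*)\le\frac{\Gamma(m,\delta)}{1-5\eta}+C_\eta\big(\delta+e^{-\eta\tau/16}\big).
\end{equation}
In the limit of Theorem~\ref{thm:exact}, the remainders in \eqref{eq:bestsharp} and \eqref{eq:lastsharp} are $o(\sqrt\delta+1/\tau)$. They are negligible by \eqref{eq:Gamma} and $\inf K>0$. Since $\TV\le1$ and $\log\tau\sim\log(T/\kappa)$, letting $\eta\downarrow0$ gives both upper bounds.

Next, suppose the right side of \eqref{eq:threshold} is a finite number $\Theta$. In normalized units this means $\limsup_t\delta_t\log t=2\Theta$, so $\delta_t\to0$. Also $k(t)\to0$ by dominated convergence. Proposition~\ref{prop:tail}(b) gives $\limsup_tN_t(B_\eta)\le\Theta/(1-4\eta)$. Apply \eqref{eq:bulk1} with $S=t/2$ and $\bar\delta=\sup_{s\ge t/2}\delta_s$. Letting $t\to\infty$ and then $\eta\downarrow0$ proves \eqref{eq:threshold}. \qed

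\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Flows for the Logistic Target}

We first recall why $\varrho$ satisfies the Poincar\'e inequality with constant $4$. Let $\gamma(x)=\sinh(x/2)$, so that $\int_y^\infty\gamma\varrho=4\gamma'(y)\varrho(y)$. For $x>0$, Cauchy--Schwarz gives $(\zeta(x)-\zeta(0))^2\le\gamma(x)\int_0^x\zeta'^2/\gamma'$. Integrating against $\varrho$, and treating $x<0$ symmetrically, gives $\var_\varrho\zeta\le4\E_\varrho\zeta'^2$.

We specify a flow on $\R$ by a density $p$ and a flux $j$ with $\partial_tp+\partial_xj=0$. Its velocity is $j/p$, and its mean squared error is
\[
\int\frac{\big(j+\partial_xp+p\tanh(x/2)\big)^2}{p}\,\dif x .
\]
This expression is jointly convex in $(p,j)$. Hence the error of a mixture with constant weights is at most the weighted average of the errors.

All flows below have smooth $p>0$, smooth $j$, and $\int_0^t\!\int|j|<\infty$ for each $t$. For a weakly continuous solution of the continuity equation with locally Lipschitz velocity and integrable flux, the characteristics exist for $p_0$-almost every starting point and push $p_0$ to $p_t$ \citep[Proposition 8.1.8]{ags}. So these flows and their finite mixtures satisfy Assumption~\ref{as:reg}.

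\subsection{Proof of Lemma~\ref{lem:far}}

Let $\Lambda^\tau_t$ be the law of the Langevin diffusion
\[
\dif X_t=-\tanh(X_t/2)\,\dif t+\sqrt2\,\dif W_t,\qquad X_0\sim\mathcal N(\tau+\tau^{2/3},1).
\]
Its density is smooth and positive, and it solves the continuity equation with velocity $\partial_x\log(\varrho/\Lambda^\tau_t)$. The error is therefore zero. Since $-\log\varrho(x)\le|x|+\log4$, the initial KL divergence is at most $\tau+\tau^{2/3}+C$. The flux is integrable by the classical entropy dissipation identity and Cauchy--Schwarz.

For $t\le\tau$ we have $X_t\ge X_0-\tau+\sqrt2W_t$. The right side has mean $\tau^{2/3}$ and variance at most $1+2\tau$. Chebyshev's inequality gives $\sup_{t\le\tau}\Lambda^\tau_t(H_\tau)\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:exc}}

\paragraph{One excursion.}
Let $Y\sim\varrho$, and let $Q_z$ be the law of $X=z+\sqrt{1+z}\,Y$. Thus $Q_0=\varrho$. Along a path $z\ge0$ with $|\dot z|\le2$, the velocity at $X$ is $\dot z\,(1+Y/(2\sqrt{1+z}))$. The error is
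\[
\xi=(\dot z+1)+\frac{\dot zY/2-\tanh(Y/2)}{\sqrt{1+z}}-\big(1-\tanh(X/2)\big).
\]
By Chebyshev's inequality, $\mathbb P(X\le z/2)\le C/(1+z)$. On the complementary event, $1-\tanh(X/2)\le2e^{-z/2}$. Therefore
\begin{equation}\label{eq:one}
(\E\xi^2)^{1/2}\le|\dot z+1|+C(1+z)^{-1/2}.
\end{equation}

Write $r=\tau-t$. For $R\ge1$, call $R$ \emph{active} if $-\sqrt R<r<R$, and set
\[
z_R=(r+\sqrt R)(1-r/R)\quad\text{if $R$ is active},\qquad z_R=0\quad\text{otherwise}.
\]
An inactive component rests at $\varrho$ and has no error. For an active one, the derivative in $t$ satisfies $\dot z_R+1=2r/R+R^{-1/2}$. Hence
\begin{equation}\label{eq:speed}
|\dot z_R|\le2,\qquad |\dot z_R+1|\le2r_+/R+R^{-1/2}.
\end{equation}

\paragraph{Mixing the scales.}
Let $R_0=\log\tau$. Since $\int_{R_0}^\tau\dif R/R\sim\log\tau$, there is a smooth probability density $\omega$, compactly supported in $(R_0,\tau)$, with $\omega(R)\le(1+o(1))/(R\log\tau)$. Define
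\[
P^\tau_t=\int Q_{z_R}\,\omega(R)\,\dif R,
\]
and mix the fluxes in the same way.

Near $r=0$ all scales in the support of $\omega$ are active. For $r\ne0$, both $P^\tau_t-\varrho$ and the flux are integrals of smooth functions over $R>r$ (if $r>0$) or over $R>r^2$ (if $r<0$). So density and flux are smooth, and $\int|j|\le C$ by \eqref{eq:speed}. Property (i) holds because no scale in the support is active at those times. At $t=\tau$ we have $z_R=\sqrt R\ge\sqrt{R_0}$, so $Q_{z_R}(H_\tau)\le C/\sqrt{R_0}$. This proves (ii).

\paragraph{The error.}
The following integrals run over active $R\ge R_0$. We have
\[
\int\frac{4r_+^2}{R^2}\,\frac{\dif R}R\le2\Big(1\wedge\frac{r_+}{R_0}\Big)^2,\qquad \int\frac1R\,\frac{\dif R}R\le\frac1{R_0}.
\]
Put $u=1-r/R$ if $r\ge0$, and $u=1-|r|/\sqrt R$ if $r<0$. In both cases $z_R\ge u\sqrt R$. On $\{0<u<1/2\}$ we have $\dif R/R\le4\,\dif u$. Splitting at $u=1/2$ gives
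\[
\int\frac1{1+z_R}\,\frac{\dif R}R\le\int_{R_0}^\infty\frac{2\,\dif R}{R^{3/2}}+\int_0^1\frac{4\,\dif u}{1+u\sqrt{R_0}}=o(1),
\]
uniformly in $r$. By convexity, \eqref{eq:one}, \eqref{eq:speed} and Minkowski's inequality, the mean squared error of $P^\tau_t$ is at most
\[
\frac{1+o(1)}{\log\tau}\Big(\sqrt2\,\Big(1\wedge\frac{r_+}{R_0}\Big)+o(1)\Big)^2 .
\]
This proves both parts of (iii). \qed

\subsection{Proof of Lemma~\ref{lem:well}}

For large $n$ let $J_n=(a-1/n,a+1/n)$. Choose a smooth $h_n:[0,1]\to(0,1]$ that equals $1$ outside $J_n$ and $n^{-2}$ on the middle half of $J_n$. Let $\pi_n\propto h_n$. A function rising linearly from $0$ to $1$ across that middle half has Dirichlet energy $\mathcal O(1/n)$ and variance tending to $a(1-a)$. So the spectral gap $\lambda_n$ tends to zero.

Let $\psi_n$ be the corresponding Neumann eigenfunction, with mean zero and variance one. By Sturm's theorem it changes sign once, and we take it negative first. Then $\pi_n\psi_n'(x)=-\lambda_n\int_0^x\psi_n\pi_n\ge0$, so $\psi_n$ is nondecreasing.

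On each component of $[0,1]\setminus J_n$, the oscillation of $\psi_n$ is at most $\sqrt{\lambda_n}$. The normalization therefore bounds $\psi_n$ on these components, and monotonicity bounds it on $J_n$. Every subsequential limit is a nondecreasing step function with one jump at $a$, mean zero and variance one. Its value on $[0,a)$ must be $-\sqrt{(1-a)/a}$. Thus $\pi_n([0,a])\to a$ and $-\int_0^a\psi_n\pi_n\to\sqrt{a(1-a)}$. Fix a large $n$ and dilate the interval so that the gap equals $1/4$. \qed

\subsection{Lower Bounds in Theorem~\ref{thm:exact}}

Fix $0<\eta<1/6$. For the last iterate, set
\[
m=\frac K\tau+\frac\delta2\log\tau,\qquad
\mu_1=\frac{1-\eta}{1\vee m}\,\frac K\tau,\qquad
\mu_2=\frac{1-\eta}{1\vee m}\,\frac{\delta\log\tau}2,\qquad \sigma=2(1-\eta)\sqrt\delta ,
\]
and $\mu=\mu_1+\mu_2=(1-\eta)(1\wedge m)$. We have
\[
\max_{0\le a\le1}\big(a\mu+\sqrt{a(1-a)}\,\sigma\big)=\Gamma(\mu,\sigma^2/4).
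\]
Choose $a$ attaining this maximum up to $\eta(\mu+\sigma)$, from a finite subset of $(0,1)$ that depends only on $\eta$. Take $\pi,\psi,I$ from Lemma~\ref{lem:well}. Then $\|\psi\|_\infty\le C_\eta$.

Let $p^*=\pi\otimes\varrho$. This target lives on a strip, and it has Poincar\'e constant $4$ by tensorization. For $\sigma\|\psi\|_\infty<1$, define the product flow
\[
p_t=\big[(1+\rho(t)\psi)\pi\big]\otimes\big[(1-\mu)\varrho+\mu_1\Lambda^\tau_t+\mu_2P^\tau_t\big].
\]
Here $\rho$ solves $4\dot\rho+\rho=\sigma\chi(t)$ with $\rho(0)=0$. The smooth function $\chi$ takes values in $[0,1]$, vanishes for $t\le t_*:=\tau-\sqrt{\log\tau}$, and equals $1$ for $t\ge t_*+1$. Hence $0\le\rho\le\sigma$ and $\rho(\tau)=(1-o(1))\sigma$.

\paragraph{The assumptions hold.}
The first factor solves the continuity equation with flux $4\dot\rho\,\psi'\pi$. Its velocity is smooth and vanishes at the endpoints, so interior trajectories never reach the boundary. Since $\E_\pi\psi'^2=1/4$, its mean squared error is
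\[
\E_\pi\frac{(4\dot\rho+\rho)^2\psi'^2}{1+\rho\psi}\le\chi(t)^2\big((1-\eta)^2+o(1)\big)\delta .
\]
By convexity and Lemma~\ref{lem:exc}, the second factor has error at most $(1-\eta+o(1))\delta$ at all times, and at most $o(1)\delta$ for $t\ge t_*$. The errors of the two factors add, so eventually $\delta_t\le\delta$ for all $t$. Also $\KL(p_0\|p^*)\le\mu_1(1+o(1))\tau\le K$ eventually, by convexity and Lemma~\ref{lem:far}.

\paragraph{The distance.}
Test on the set $I\times H_\tau$. Lemmas~\ref{lem:far}--\ref{lem:well} and $\sigma\to0$ give
\begin{align*}
\TV(p_\tau,p^*)&\ge\varrho(H_\tau)\Big(\mu\,\pi(I)-(1-\mu)\rho(\tau)\,\E_\pi[\psi\one_I]\Big)-o(\mu)\\
&\ge a\mu+\sqrt{a(1-a)}\,\sigma-(\eta+o(1))(\mu+\sigma)\\
&\ge(1-6\eta-o(1))\,\Gamma(\mu,\sigma^2/4).
\end{align*}
The last step uses $\mu+\sigma\le3\Gamma(\mu,\sigma^2/4)$. By \eqref{eq:Gamma},
\[
\Gamma(\mu,\sigma^2/4)=(1-\eta)\,\Gamma(1\wedge m,\delta)\ge(1-\eta)\big(1\wedge\Gamma(m,\delta)\big).
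\]
Letting $\eta\downarrow0$ proves the lower bound on $W_{\rm last}$.

\paragraph{Best iterate.}
Repeat the construction with $m=K/\tau$, $\mu_2=0$ and $\rho\equiv\sigma$. Only the first factor has an error, and it is eventually at most $\delta$. That factor adds at most $\sigma^2=o(1)$ to the initial KL divergence. The total is still at most $K$ eventually, because $\inf K>0$. The estimate on $I\times H_\tau$ now holds uniformly over $t\le\tau$, by Lemma~\ref{lem:far}. This proves the lower bound on $W_{\rm best}$. \qed

\subsection{Sharpness in Theorem~\ref{thm:threshold}}

Let $p^*=\mathrm{Unif}[-1,1]\otimes\varrho$. This target is log-concave and satisfies the Poincar\'e inequality with constant $4$. Keep the first coordinate at rest. Let the second coordinate rest at $\varrho$ until time $3^{n_0}$, for a large $n_0$. For $n\ge n_0$ and $t\in[3^n,3^{n+1}]$, give it the law
\[
(1-\Theta)\varrho+\Theta\,P^{\,3^n}_{t-3^n}.
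\]
By Lemma~\ref{lem:exc}(i), the pieces join smoothly. By (iii), the errors are bounded and $\limsup_t\delta_t\log t\le2\Theta$. By (ii), $\TV(p_t,p^*)\ge\Theta-o(1)$ at $t=2\cdot3^n$. Together with \eqref{eq:threshold}, this forces both sides of \eqref{eq:threshold} to equal $\Theta$. \qed

\section{Limitations and Future Work}

\paragraph{Discretization.}
We do not analyze time steps, finitely many particles, or the training of the network. The bound on the velocity error is a hypothesis, as it is in \eqref{eq:old}.

\paragraph{Mass on the Boundary.}
Assumption~\ref{as:reg}, like the smoothness hypothesis of \citet{cfg}, excludes flows that collect positive mass on $\partial\Omega$. Such flows would need a separate estimate on the boundary flux.

\paragraph{Trained Fields.}
The fields in our lower bounds are smooth but adversarial. They show what the assumptions can imply, and we do not claim that a particular network or training rule produces them. It would be useful to know which properties of trained fields remove the logarithmic term.

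\end{document}
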